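# A Sharp Threshold for Unimodality of the Gaussian Likelihood in Linear Covariance Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear covariance models include variance components, Toeplitz and correlation matrices, covariance graphs and Brownian motion trees. Their Gaussian log-likelihood is not concave. The known region of concavity is empty when the sample size $n$ is below the number of variables $p$. We determine, up to universal constants, how many samples make the likelihood of every $k$-dimensional model unimodal. The threshold is $\min\{k,\,k^{1/4}p^{3/4}\}$. Above it, the likelihood has exactly one stationary point with high probability, whatever the conditioning of the true covariance. Below it, an explicit model has at least two local maxima. Thus $O(k)$ samples suffice however large $p$ is, while no constant multiple of $p$ suffices for all models. We also study a variance stabilization used in causal discovery for heteroscedastic dynamical systems. It yields a unimodality guarantee at every sample size and a way to compute the maximum likelihood estimator by a short sequence of convex programs.

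## 1 Introduction

Many statistical models prescribe a covariance matrix up to $k$ linear parameters, $\Sigma=G_0+\theta_1G_1+\dots+\theta_kG_k$. Such models describe random effects in genetics, stationary signals, marginal independence, and traits evolving on a tree. Since Anderson (1973), they have usually been fitted by climbing the Gaussian likelihood.

This likelihood can have several local maxima. Zwiernik, Uhler and Richards (2017) showed that its logarithm is concave on $\{0\prec\Sigma\prec2S\}$, where $S$ is the sample covariance. They concluded that estimation behaves like a convex problem at $n\approx14p$. Their argument does not exclude stationary points outside that region, and the region is empty when $n<p$. The global question has remained open:

> *Research Question: How many samples guarantee that the likelihood of a linear covariance model has only one stationary point?*

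A related likelihood appears in the work of Chen, Shi and Yue (2026), who learn a causal graph from the diffusion term of a stochastic differential equation. Their conditional variance is the square $z^2$ of a linear form. They replace it by $z^2+c$, which removes the singularity of the score and gives curvature near the truth. They then construct a good stationary point as a witness. Their uniqueness statement, too, is confined to the region of curvature.

Proving global uniqueness raises two difficulties. *First*, the parameter space is unbounded and approaches singular matrices, so the usual uniform bounds depend on $p$ or on a condition number. *Second*, when $k>n$ the estimator is inconsistent in Frobenius norm, and we must still decide whether a stationary point lies near the truth in operator norm.

### 1.1 Main Contributions

**A sharp threshold.** Define
$$
n^*(k,p)=\min\{k,\;k^{1/4}p^{3/4}\}.
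$$
Corollary 4 shows that $n^*$ is the worst-case sample size for unimodality, with no logarithmic factor. The result has three parts.

1. If $n\gtrsim k$, the likelihood is unimodal for every $p$, even under convex constraints (Theorem 1).
2. If $k\ge p$ and $n\gtrsim k^{1/4}p^{3/4}$, the likelihood of an affine model is unimodal (Theorem 2). In particular, $n\gtrsim p^{5/4}$ always suffices.
3. Below $n^*$, some model has two local maxima. For $p\le n\le p^{5/4}/\log p$, its global maximizer can overestimate a variance by a factor of order $p$ (Theorem 3).

**Stabilization at any sample size.** In our guarantee, a variance floor $c$ multiplies the sample size by $1+c/\|\Sigma^*\|_{\rm op}$, where $\Sigma^*$ is the true covariance. Theorem 1 therefore applies even to a single observation.

**An algorithm.** Halving the floor repeatedly reaches the exact maximum likelihood estimator (MLE) through logarithmically many convex programs (Proposition 5).

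## 2 Literature Review

**Linear Covariance Models.** The closest work is Zwiernik et al. (2017), who bound the probability that their concavity region contains the truth, the MLE and the least squares estimator. Theorem 3 shows that no rule of the form $n\ge Cp$ holds uniformly over models. Multimodality in specific models is documented by Drton and Richardson (2004) and Henn and Hodges (2014). Sturmfels, Timme and Zwiernik (2020) compute all complex critical points. Their number is already $2p-3$ for a generic two-dimensional model (Coons, Marigliano and Ruddy, 2020). Zwiernik (2025) avoids the nonconvexity by changing the loss. Drton et al. (2019) determine when the likelihood of a covariance graph is bounded. To our knowledge, no sharp general threshold for uniqueness was known.

**Nonconvex Estimation.** Loh and Wainwright (2015) control stationary points under restricted strong convexity. Mei, Bai and Montanari (2018) transfer a population landscape to the sample on a bounded parameter set. Their sample size has a logarithmic factor and depends on derivative bounds, which are not uniform here.

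**Borrowed Techniques.** The variance floor follows Chen et al. (2026), who also use a witness. We add the floor to the data as well as to the model, as Beran and Schützner (2009) do for scalar volatilities. Our covering argument combines Dudley (1978) with Warren (1968); see Zhang and Kileel (2023) for related bounds. We also use symmetric-polynomial identities familiar from determinantal processes (Kulesza and Taskar, 2012), a small-ball argument (Koltchinskii and Mendelson, 2015), and the separation of bias from fluctuation (Koltchinskii and Lounici, 2016). The algorithm resembles the recursive preconditioning of Kamath et al. (2019). The lower bound amplifies an incidental-parameter bias of the kind found by Neyman and Scott (1948).

## 3 The Stabilized Likelihood of a Linear Covariance Model

**Formulation.** Let $\mathbb S^p$ be the space of symmetric $p\times p$ matrices, with $\langle A,B\rangle=\operatorname{tr}AB$. We write $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_1$ for the Frobenius, operator and trace norms. For $\Lambda\succ0$, put $\|\Delta\|_\Lambda=\|\Lambda^{-1/2}\Delta\Lambda^{-1/2}\|_F$. The letter $C$ denotes a universal constant that may change between occurrences.

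**Assumption 1.** The model $\mathcal A\subset\mathbb S^p$ is a nonrandom closed convex set whose affine hull has dimension at most $k$, where $k\ge1$. The observations $x_1,\dots,x_n$ are independent $N(0,\Sigma^*)$, with $\Sigma^*\in\mathcal A$ and $\Sigma^*\succ0$.

Let $S=n^{-1}\sum_ix_ix_i^\top$. For $c\ge0$, define on $\mathcal M_c=\{\Sigma\in\mathcal A:\Sigma+cI\succ0\}$ the loss
$$
\ell_c(\Sigma)=\log\det(\Sigma+cI)+\operatorname{tr}\big[(\Sigma+cI)^{-1}(S+cI)\big].
$$
Minimizing $\ell_0$ is maximum likelihood estimation.

**Definition 1 (Unimodality).** A point $\Sigma\in\mathcal M_c$ is *stationary* if $\langle\nabla\ell_c(\Sigma),\Sigma'-\Sigma\rangle\ge0$ for all $\Sigma'\in\mathcal A$. The loss is *unimodal* if its sublevel sets in $\mathcal M_c$ are compact and it has exactly one stationary point.

That point, denoted $\hat\Sigma_c$, is then the global minimizer. Any descent method whose limit points are stationary converges to it from every start.

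### 3.1 A Heuristic Motivation for the Threshold

This paragraph is not used in the proofs. Expand the MLE in powers of $S-\Sigma^*$. The linear and quadratic terms have mean zero, and the first bias has relative Frobenius norm up to $\sqrt{kp^3}/n^2$. A linear constraint can direct all of this bias into one variance. The likelihood penalizes a large variance only logarithmically, so a bias above a constant can create a second mode. Setting $\sqrt{kp^3}/n^2=1$ gives $n=k^{1/4}p^{3/4}$.

### 3.2 Problem Setup

The proofs of Theorems 1 and 2 use whitened coordinates. With $\Lambda=\Sigma^*+cI$, replace $\Sigma$ by $\Lambda^{-1/2}(\Sigma+cI)\Lambda^{-1/2}$, and do the same to $S$. The truth becomes $I$, and the model lies in $I+\mathcal L$ for a linear space $\mathcal L$ of dimension at most $k$. Up to a constant, the loss is $\ell(\Sigma)=\log\det\Sigma+\operatorname{tr}(\Sigma^{-1}S)$, where
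$$
S=I+W,\qquad W=\Gamma^{1/2}\big(XX^\top/n-I\big)\Gamma^{1/2},\qquad \Gamma=\Sigma^*\Lambda^{-1}.
$$
Here $X$ is a $p\times n$ standard Gaussian matrix. Define the effective sample size
$$
\nu=n\big(1+c/\|\Sigma^*\|_{\rm op}\big),\qquad\text{so that}\qquad\|\Gamma\|_{\rm op}=n/\nu .
$$
Write $M=\Sigma^{-1}-I$. Since $\nabla\ell(\Sigma)=\Sigma^{-1}-\Sigma^{-1}S\Sigma^{-1}$, the derivative in the direction pointing away from the truth is
$$
D(\Sigma):=\langle\nabla\ell(\Sigma),\Sigma-I\rangle=\|M\|_F^2+\langle W,M+M^2\rangle=\langle S,M^2\rangle+\langle W,M\rangle. \tag{1}
$$
Every stationary point satisfies $D(\Sigma)\le0$.

## 4 Covariance Estimation

A large floor places any given starting point in the region of curvature. We then lower the floor slowly enough to stay in that region.

> **Algorithm 1 (Floor continuation).**
> *Input:* $S$, a point $\Sigma_0\in\mathcal A$, a floor $c_0>0$ and an integer $J\ge1$.
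> 1. Set $c_j=2^{-j}c_0$ for $j<J$, and $c_J=0$.
> 2. For $j=1,\dots,J$, let $\Sigma_j$ minimize $\ell_{c_j}$ over $\{\Sigma\in\mathcal A:\|\Sigma-\Sigma_{j-1}\|_{\Sigma_{j-1}+c_jI}\le1/50\}$.
>
> *Output:* $\Sigma_J$.

## 5 Main Theoretical Results

The lemmas used below are stated in Appendix A and proved in Appendix B.

### 5.1 Guarantees for Low-Dimensional Models

**Theorem 1 (Dimension-Free Unimodality).** *Let Assumption 1 hold, and let $c\ge0$ and $t\ge1$. If $\nu\ge C(k+t)$, the following hold with probability at least $1-e^{-t}$.*

1. *The loss $\ell_c$ is unimodal.*
2. *It is strongly convex on $\{\Sigma\in\mathcal A:\|\Sigma-\Sigma^*\|_{\Sigma^*+cI}\le1/30\}$.*
3. *Its minimizer satisfies $\|\hat\Sigma_c-\Sigma^*\|_{\Sigma^*+cI}\le C\sqrt{(k+t)/\nu}$.*

**Proof.** Work on the events of Lemmas 8 and 9. Let $\mathcal B=\{I+E:E\in\mathcal L,\ \|E\|_F\le1/30\}$. The second statement is part of Lemma 8.

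*For the first statement*, note that $\|M\|_F\le1/32$ implies $\|\Sigma-I\|_F\le1/31$. By Lemma 9, all stationary points therefore lie in $\mathcal B$. Strong convexity allows at most one there.

It remains to prove compactness, which also gives existence. Take $\Sigma=I+E\notin\mathcal B$ in the model. Put $r_0=1/(30\|E\|_F)$ and $M_r=(I+rE)^{-1}-I$. Since $\frac{d}{dr}\ell(I+rE)=D(I+rE)/r$, Lemma 9 gives
$$
\ell(\Sigma)\ge\min_{\mathcal B}\ell+a\int_{r_0}^1\|M_r\|_F^{3/2}\,\frac{dr}r .
$$
The integral is at least $32^{-3/2}\log(30\|E\|_F)$. If $s=\lambda_{\min}(\Sigma)\le1/2$, then $r_0\le1/2$ and $\|M_r\|_F\ge1/[4(1-r+s)]$ for $r\ge1/2$. So the integral also diverges as $s\to0$. Sublevel sets are thus bounded and separated from the singular matrices. They are compact because $\mathcal A$ is closed.

*For the third statement*, let $I+\hat E$ be the minimizer. Strong convexity, stationarity and $\nabla\ell(I)=-W$ give $\frac12\|\hat E\|_F^2\le\langle W,\hat E\rangle$. Now apply the second bound of Lemma 8. ∎

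**Remark.** For $c=0$ and $n<p$, the matrix $S$ is singular and $\{0\prec\Sigma\prec2S\}$ is empty. The curvature in Theorem 1 holds only along the model.

### 5.2 Guarantees for High-Dimensional Models

When $k>n$, the estimator typically lies outside $\mathcal B$. We instead construct one stationary point and apply (1) around it.

**Theorem 2 (Unimodality with More Parameters than Samples).** *Let Assumption 1 hold with $\mathcal A$ an affine space and $k\ge p$. Let $t\ge1$. If $n\ge C(k+t)^{1/4}(p+t)^{3/4}$, then with probability at least $1-e^{-t}$ the loss $\ell_0$ is unimodal and*
$$
\big\|\Sigma^{*-1/2}\hat\Sigma_0\Sigma^{*-1/2}-I\big\|_{\rm op}\le\zeta:=C\left(\sqrt{\frac{p+t}n}+\frac{\sqrt{(k+t)(p+t)^3}}{n^2}\right).
$$

Let $P$ be the orthogonal projection of $\mathbb S^p$ onto the direction space $\mathcal L$, and let $Q=\mathrm{Id}-P$. For $1\le r\le p$, put
$$
\mathcal C_r=\{Q(GG^\top):G\in\mathbb R^{p\times r},\ \|Q(GG^\top)\|_F\le1\}.
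$$
The proof uses the norm
$$
\|Z\|_\diamond=\max\Big\{\|PZ\|_{\rm op},\ \|QZ\|_{\rm op},\ \max_{r\le p}\,r^{-1/2}\sup_{A\in\mathcal C_r}|\langle Z,A\rangle|\Big\}.
$$
It satisfies $\frac12\|Z\|_{\rm op}\le\|Z\|_\diamond\le\|Z\|_F$.

**Proof.** Take the constant in the sample size condition so large that $\zeta\le1/20$. Lemma 11 provides $Z$ with $\|Z\|_\diamond\le\zeta$ such that $\hat\Sigma=I+PZ$ satisfies
$$
S=\hat\Sigma+\hat\Sigma\,(QZ)\,\hat\Sigma. \tag{2}
$$
Then $\nabla\ell(\hat\Sigma)=-QZ$ is orthogonal to $\mathcal L$, so $\hat\Sigma$ is stationary. Also $S\succ0$ by (2), so the sublevel sets are compact.

Let $\Sigma\ne\hat\Sigma$ be a positive definite point of the model. Define
$$
E=\hat\Sigma^{-1/2}(\Sigma-\hat\Sigma)\hat\Sigma^{-1/2},\qquad M=(I+E)^{-1}-I,\qquad \hat W=\hat\Sigma^{1/2}(QZ)\hat\Sigma^{1/2}.
$$
Then $\|\hat W\|_{\rm op}\le2\zeta$. Identity (1), after whitening by $\hat\Sigma$, reads
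$$
\langle\nabla\ell(\Sigma),\Sigma-\hat\Sigma\rangle=\|M\|_F^2+\langle\hat W,M+M^2\rangle. \tag{3}
$$

Split $E=E_0+E_1$ spectrally, where $E_1$ carries the eigenvalues above $1$ and has rank $r$. An eigenvalue $\lambda$ of $E$ gives the eigenvalue $\mu=-\lambda/(1+\lambda)$ of $M$. If $\lambda\le1$, then $|\lambda|\le2|\mu|$ and $0\le\mu+\lambda=(1+\lambda)\mu^2\le2\mu^2$. If $\lambda>1$, then $1/2<|\mu|\le2\mu^2$. Hence
$$
r\le4\|M\|_F^2,\qquad\|E_0\|_F\le2\|M\|_F,\qquad\|M+E_0\|_1\le2\|M\|_F^2 .
$$
In particular, $|\langle\hat W,M+M^2+E_0\rangle|\le6\zeta\|M\|_F^2$.

Next put $\Delta_i=\hat\Sigma^{1/2}E_i\hat\Sigma^{1/2}$. Since $\Delta_0+\Delta_1\in\mathcal L$, we have $Q\Delta_0=-Q\Delta_1$. The matrix $\Delta_1$ is positive semidefinite of rank $r$, so
$$
|\langle\hat W,E_0\rangle|=|\langle Z,Q\Delta_1\rangle|\le\zeta\sqrt r\,\|Q\Delta_1\|_F=\zeta\sqrt r\,\|Q\Delta_0\|_F\le8\zeta\|M\|_F^2 .
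$$
The right side of (3) is therefore at least $(1-14\zeta)\|M\|_F^2>0$, and $\Sigma$ is not stationary. ∎

### 5.3 Multimodality Below the Threshold

Fix integers $m\le d$ with $d+m+1\le p$. Split the first coordinates into blocks $x$, $y$, $z$ of sizes $d$, $m$, $1$. Consider the affine model
$$
\Sigma=\begin{pmatrix}I_d&B\\B^\top&A\end{pmatrix}\oplus(s)\oplus I_{p-d-m-1},\qquad \frac{\operatorname{tr}A}m=1+\frac{s-1}{m^2}. \tag{4}
$$
It contains $I_p$ and has dimension $dm+m(m+1)/2\le2dm$.

Set $\Omega=A-B^\top B$, $\hat B=S_{xx}^{-1}S_{xy}$ and $\hat\Omega=S_{yy}-\hat B^\top S_{xx}\hat B$. Conditioning $y$ on $x$ shows that, up to a constant, $\ell_0=F(B,\Omega)+g(s)$, where
$$
F=\log\det\Omega+\operatorname{tr}\big[\Omega^{-1}\big(\hat\Omega+(B-\hat B)^\top S_{xx}(B-\hat B)\big)\big],\qquad g(s)=\log s+\frac{S_{zz}}s .
$$
The function $F$ attains its minimum $\hat F$ at $(\hat B,\hat\Omega)$. Let $\hat A=\hat\Omega+\hat B^\top\hat B$ and $\hat\alpha=\operatorname{tr}\hat A/m$.

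**Theorem 3 (Multimodality).** *Let $\Sigma^*=I_p$ and $k\le p(p+1)/2$.*

1. *If $C\le n\le n^*(k,p)/C$, there is an affine model of dimension at most $k$ for which, with probability at least $0.99$, $\ell_0$ has at least two local minimizers.*
2. *If $C\le p\le n\le p^{5/4}/\log p$, there is an affine model for which, with probability at least $0.99$, $\ell_0$ has at least two local minimizers and every global minimizer has a diagonal entry above $p/C$. On this event, no global minimizer satisfies $\Sigma\preceq2S$.*

**Proof.** Let $C_0$ be the constant of Lemma 12, and let $C_1$ be a large constant. Suppose first that
$$
m\le d\le n/C_0,\qquad md^4\ge C_1n^4. \tag{5}
$$
Work on the event of Lemma 12. There $\hat\alpha-1\in[b/2,2b]$, where $d^2/n^2\le b\le1$. Thus $m\ge mb^2\ge C_1$. On this event we also have $g>0$, and the sublevel sets of $\ell_0$ are compact.

By Lemma 13(2), there is a local minimizer with $1/4<s<4$.

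To find another, put $\hat s=1+m^2(\hat\alpha-1)\ge m$ and $s_1=(1+\hat s)/2>4$. The point $(\hat B,\hat A,\hat s)$ belongs to (4), and its loss is at most $\hat F+\log\hat s+5/4$. If $s\le s_1$, the constraint gives $\operatorname{tr}A/m\le\hat\alpha-b/4$. Lemma 13(1) then yields
$$
F\ge\hat F+mb^2/384. \tag{6}
$$
On the slice $s=s_1$, the loss is therefore at least $\hat F+C_1/384+\log(\hat s/2)$. This exceeds the loss at $(\hat B,\hat A,\hat s)$ when $C_1$ is large. The minimum over $\{s\ge s_1\}$ is thus attained with $s>s_1$, and it is a second local minimum.

*For the first statement*, choose $d=\lfloor\min\{p/3,n/C_0\}\rfloor$ and $m=\lceil C_1n^4/d^4\rceil$. For a universal $C'$,
$$
2dm\le C'\max\{n^4/p^3,\,n\},\qquad m/d\le C'\max\{n^4/p^5,\,1/n\}.
$$
Since $C\le n\le n^*/C$ and $k\le p^2$, these quantities are at most $k$ and $1$, respectively, for large $C$. So (5) holds, and the model has dimension at most $k$.

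*For the second statement*, take the same $d$ and $m=d$. Then $m\ge p/C'$ and $mb^2\ge d^5/n^4\ge(\log p)^4/C'$, so (5) holds. For large $p$, we have $mb^2/384>\log\hat s+5/4$, because $\hat s\le1+2m^2$. By (6), every global minimizer has $s>s_1\ge m/2$, whereas $S_{zz}\le5/4$. ∎

Taking $c=0$ and $t=5$ in Theorems 1 and 2 now answers the research question.

**Corollary 4 (Sharp Threshold).** *Consider affine models of dimension at most $k\le p(p+1)/2$ in $p$ variables. If $n\ge Cn^*(k,p)$, then for every model and every true covariance in it, $\ell_0$ is unimodal with probability at least $0.99$. If $C\le n\le n^*(k,p)/C$, then for some model and true covariance it is unimodal with probability at most $0.01$.*

### 5.4 The Role of the Stabilization Constant

Theorem 1 gives unimodality at any sample size once $c\ge C\|\Sigma^*\|_{\rm op}(k+t)/n$. The price is that the error is controlled only relative to $\Sigma^*+cI$. With enough data, the floor can be removed altogether.

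**Proposition 5 (Floor Continuation).** *Let Assumption 1 hold and $t\ge1$. Suppose that $c_0\ge200\|\Sigma_0-\Sigma^*\|_F$ and $2^{1-J}c_0\le\lambda_{\min}(\Sigma^*)$. If $n\ge C(k+t+\log J)$, then with probability at least $1-e^{-t}$ every step of Algorithm 1 is a strongly convex program, and its output is the MLE.*

**Proof.** Write $|\cdot|_j=\|\cdot\|_{\Sigma^*+c_jI}$. By a union bound, the conclusions of Theorem 1 hold for all of $c_1,\dots,c_J$, with $|\hat\Sigma_{c_j}-\Sigma^*|_j\le1/200$.

If $\Lambda\preceq\theta\Lambda'$, then $\|\cdot\|_{\Lambda'}\le\theta\|\cdot\|_\Lambda$. Hence $|\cdot|_j\le2|\cdot|_{j-1}$ for every $j$. Suppose that $|\Sigma_{j-1}-\Sigma^*|_{j-1}\le1/200$, as holds for $j=1$. Then $|\Sigma_{j-1}-\Sigma^*|_j\le0.01$. So $|\cdot|_j$ lies between $0.99$ and $1.01$ times the norm used in step $j$.

Within $\mathcal A$, the feasible set of that step therefore lies in the $|\cdot|_j$-ball of radius $1/30$ about $\Sigma^*$, and contains the ball of radius $1/200$. The program is thus strongly convex with solution $\hat\Sigma_{c_j}$, which completes the induction. ∎

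## 6 Application

Each statement below holds with probability at least $0.99$.

**Variance components.** For $\Sigma=\sum_{j\le k}\theta_jG_j$ with $\theta_j\ge0$, a number $Ck$ of independent replicates gives unimodality. Nothing is assumed about the size or near-collinearity of the $G_j$.

**Stationary series.** For banded Toeplitz matrices with $k$ free autocovariances, $Ck$ independent series suffice. The series may have any length, and the spectral density may have zeros.

**Trees and graphs.** A Brownian motion tree model has $k\le2p$, so $n\ge Cp$ suffices. For a covariance graph of average degree $\bar d$, it suffices that $n\ge Cp(1+\bar d)^{1/4}$. On a connected graph, the likelihood is unbounded when $n<p$ (Drton et al., 2019). The order $p$ is therefore exact for every connected graph of bounded average degree.

**Correlation matrices.** For the model with unit diagonal, $n\ge Cp^{5/4}$ suffices, although there are $p(p-1)/2$ parameters.

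## 7 Conclusion

The worst-case sample size for unimodality in linear covariance models has order $\min\{k,k^{1/4}p^{3/4}\}$. A dimension-free entropy bound gives the first term. The second is the point at which a small bias, accumulated over many parameters, can inflate a single variance.

Three questions remain. (1) Our constants are not optimized, so the results give orders of magnitude and not practical cutoffs. (2) Particular models, such as correlation matrices, may need fewer samples than the worst case. (3) The proofs assume a correctly specified Gaussian model, and the cancellation behind the exponent $1/4$ may fail for other distributions.

## Appendix A. Technical Details

### A.1 Technical details for Section 5.1

Write $\omega(u)=\sqrt{u/\nu}+u/\nu$.

**Lemma 6 (Concentration).**

1. *For $A\in\mathbb S^p$ and $u>0$, $\ \mathbb P(|\langle W,A\rangle|>C\|A\|_F\,\omega(u))\le2e^{-u}$.*
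2. *For $A\succeq0$ with $A\neq0$, and $u>0$, $\ \mathbb P(\langle S,A\rangle\le u\operatorname{tr}A)\le(eu)^{\nu/2}$.*
3. *Let $0<\varepsilon_0\le R/2$ and $h,u\ge1$. Suppose a metric space $T$ has, for each $\varepsilon\le\varepsilon_0$, an $\varepsilon$-net $T_\varepsilon$ of size at most $(R/\varepsilon)^h$. Let $\pi z$ be a nearest point to $z$ in $T_{\varepsilon_0}$. If $f:T\to(\mathbb S^p,\|\cdot\|_F)$ is $L$-Lipschitz, then with probability at least $1-e^{-u}$,*
$$
\sup_{z\in T}|\langle W,f(z)-f(\pi z)\rangle|\le CL\varepsilon_0\,\omega\big(u+h\log(R/\varepsilon_0)\big).
$$

**Lemma 7 (Entropy Through Stabilization).** *For $R\ge1$, let $T_R$ be the set of matrices $M=(I+E)^{-1}-I$ with $E\in\mathcal L$, $I+E\succ0$ and $\|M\|_F\le R$. For $0<\varepsilon\le1$, every $\varepsilon$-separated subset of $T_R$ has at most $(2R/\varepsilon)^{Ck}$ points.*

**Lemma 8 (Local Strong Convexity).** *If $\nu\ge C(k+t)$, then with probability at least $1-e^{-t}/2$, all $\Sigma\in\mathcal B$ and $\Delta\in\mathcal L$ satisfy*
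$$
\nabla^2\ell(\Sigma)[\Delta,\Delta]\ge\tfrac12\|\Delta\|_F^2,\qquad|\langle W,\Delta\rangle|\le C\sqrt{(k+t)/\nu}\;\|\Delta\|_F .
$$

**Lemma 9 (Outward Gradient).** *There is a universal $a>0$ with the following property. If $\nu\ge C(k+t)$, then with probability at least $1-e^{-t}/2$, every positive definite $\Sigma\in I+\mathcal L$ with $\|M\|_F>1/32$ satisfies $D(\Sigma)\ge a\|M\|_F^{3/2}$.*

### A.2 Technical details for Section 5.2

Here $c=0$, so $W=XX^\top/n-I$.

**Lemma 10 (Fluctuations).** *Let $p\le n$ and $q\ge1$, and let $f:\mathbb S^p\to\mathbb S^p$ be polynomial. Let $\|f'\|$ be the operator norm of its derivative with respect to $\|\cdot\|_F$. Put $L_q=(1+\sqrt{q/n})\,\big\|\|f'(W)\|\big\|_{L^{2q}}$ and $f^\circ=f(W)-\mathbb Ef(W)$. Then*
$$
\big\|\|f^\circ\|_\diamond\big\|_{L^q}\le CL_q\sqrt{\frac{p+q}n},\qquad\big\|\|Pf^\circ\|_F\big\|_{L^q}\le CL_q\sqrt{\frac{k+q}n}.
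$$

**Lemma 11 (Witness).** *Under the hypotheses of Theorem 2, with probability at least $1-e^{-t}$ there is $Z\in\mathbb S^p$ with $\|Z\|_\diamond\le\zeta$ such that $\hat\Sigma=I+PZ$ satisfies (2).*

### A.3 Technical details for Section 5.3

**Lemma 12 (Bias).** *Let $b=d(d+1)/[n(n-d-1)]$. There is a universal $C_0$ such that, under (5), the following hold with probability at least $1-C/\sqrt n$. The sample covariance of $(x,y,z)$ has its spectrum in $[3/4,5/4]$, and $\hat\alpha-1\in[b/2,2b]$.*

**Lemma 13 (Loss Profile).** *On the event of Lemma 12, the following hold.*

1. *If $0<u\le1$ and $\operatorname{tr}A/m\le\hat\alpha-u$, then $F\ge\hat F+mu^2/24$.*
2. *If $m\ge C$, every minimizer of $\ell_0$ over the part of (4) with $1/4\le s\le4$ has $1/4<s<4$.*

## Appendix B. Proofs of the Technical Details

### B.1 Proof of Lemma 6

Diagonalization gives $\langle W,A\rangle=\sum_jw_j(\chi_j/n-1)$. Here the $\chi_j$ are independent $\chi^2_n$ variables, and the $w_j$ are the eigenvalues of $\Gamma^{1/2}A\Gamma^{1/2}$. Put $\eta=n/\nu\le1$.

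*First statement.* We have $\|w\|_2\le\eta\|A\|_F$ and $\eta(\sqrt{u/n}+u/n)\le\omega(u)$. Apply Bernstein's inequality.

*Second statement.* Normalize $\operatorname{tr}A=1$, so that $w_j\ge0$ and $\sum_jw_j\le\eta$. For $\lambda>0$, the function $\phi(w)=\lambda w-\frac n2\log(1+2\lambda w/n)$ is convex and increasing on $[0,\infty)$, and $\phi(0)=0$. Hence
$$
\log\mathbb Ee^{-\lambda\langle S,A\rangle}=-\lambda+\sum_j\phi(w_j)\le-\lambda+\frac{\phi(\eta)}\eta=-\frac\nu2\log\Big(1+\frac{2\lambda}\nu\Big).
$$
Apply Markov's inequality with $\lambda=\nu/(2u)$.

*Third statement.* Let $\pi_jz$ be a nearest point to $z$ in $T_{2^{-j}\varepsilon_0}$, with $\pi_0=\pi$. For $j\ge1$, there are at most $(2^jR/\varepsilon_0)^{2h}$ increments $f(\pi_jz)-f(\pi_{j-1}z)$. Each has norm at most $3L2^{-j}\varepsilon_0$. Apply the first statement to each at level $Cj(u+h\log(R/\varepsilon_0))$. A union bound and a sum over $j$ finish the proof, since $\omega(jv)\le j\omega(v)$. ∎

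### B.2 Proof of Lemma 7

The inverse of $I+E$ is a rational function of degree $p$, and it has poles. We remove the poles by stabilization and then lower the degree.

*Stabilized coordinates.* Apply the functions $z/(z^2+1)$ and $z^2/(z^2+1)$ to $E$:
$$
U=E(E^2+I)^{-1},\qquad V=E^2(E^2+I)^{-1},\qquad\Phi(E)=(U,V).
$$
Then $M(I+2U)=-(U+V)$. If $\mu$ is an eigenvalue of $M\in T_R$, the corresponding eigenvalues of $(I+2U)^{-1}$ and $V$ are
$$
(1+\mu)^2+\mu^2\le5R^2\qquad\text{and}\qquad\frac{\mu^2}{(1+\mu)^2+\mu^2}\le2\mu^2 .
$$
Consequently $\|\Phi(E)\|^2:=\|U\|_F^2+\|V\|_F^2=\operatorname{tr}V\le2R^2$. For two points of $T_R$,
$$
(M-M')(I+2U)=-(U-U')-(V-V')-2M'(U-U').
$$
It follows that
$$
\|M-M'\|_F\le20R^3\,\|\Phi(E)-\Phi(E')\|. \tag{7}
$$

*Approximation of low degree.* Let $a_1,\dots,a_p$ be the eigenvalues of $E^2$, and let $e_l$ be their $l$-th elementary symmetric polynomial. It is a polynomial of degree at most $2l$ in $E$. For an integer $h$, define
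$$
d_h=\sum_{l=0}^he_l\ge1,\qquad N_h=\sum_{l=0}^h\sum_{i=0}^l(-1)^ie_{l-i}E^{2i}.
$$
Dividing $\prod_i(1+a_iz)$ by $1+a_jz$ shows that the $j$-th eigenvalue of $N_h$ is $\sum_{l\le h}e_l((a_i)_{i\ne j})$.

Let $\xi_i$ be independent Bernoulli variables with means $a_i/(1+a_i)$. The $j$-th eigenvalue of $N_h/d_h$ equals
$$
\frac1{1+a_j}\cdot\frac{\mathbb P(\sum_{i\ne j}\xi_i\le h)}{\mathbb P(\sum_i\xi_i\le h)}.
$$
We have $\mathbb E\sum_i\xi_i=\operatorname{tr}V\le2R^2$. By Markov's inequality, the second factor lies in $[1,1+4R^2/h]$ when $h\ge4R^2$. Thus the rational map $\Phi_h=(EN_h,E^2N_h)/d_h$ has degree at most $2h+2$, and it satisfies $\|\Phi_h(E)-\Phi(E)\|\le6R^3/h$ whenever $M\in T_R$.

*Counting.* Take $h=\lceil480R^6/\varepsilon\rceil$. By (7), an $\varepsilon$-separated subset of $T_R$ gives values of $\Phi_h$ that are $\varepsilon/(40R^3)$-separated and have norm at most $2R$. Lemma 14 bounds their number by $(CR^{10}/\varepsilon^2)^{2k}$. ∎

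### B.3 Proof of Lemma 8

Let $H=\Sigma^{-1}\Delta\Sigma^{-1}\Delta\Sigma^{-1}\succeq0$. Then
$$
\nabla^2\ell(\Sigma)[\Delta,\Delta]=\langle2I-\Sigma,H\rangle+2\langle W,H\rangle .
$$
On $\mathcal B$, the first term is at least $\frac{29}{30}\big(\frac{30}{31}\big)^3\|\Delta\|_F^2\ge0.87\|\Delta\|_F^2$.

Consider the pairs $(E,\Delta)\in\mathcal L^2$ with $\|E\|_F\le1/30$ and $\|\Delta\|_F\le1$. This set has $\varepsilon$-nets of size at most $(6/\varepsilon)^{2k}$ for $\varepsilon\le2$, and $\{0\}$ is a $2$-net. Both $H$ and $\Delta$ are $C$-Lipschitz functions of the pair and vanish at $0$. Lemma 6(3) with $u=t+2$ bounds $|\langle W,H\rangle|$ and $|\langle W,\Delta\rangle|$ uniformly by $C\sqrt{(k+t)/\nu}$. Both claims follow. ∎

### B.4 Proof of Lemma 9

Put $\gamma=(k+t)/\nu\le1$ and $a_0=e^{-1}64^{-2}$. For $R=2,4,8,\dots$, consider the shell $R/64<\|M\|_F\le R/32$. Set $u_R=(t+2)\log_2R$ and $\varepsilon_0=a_0/R$. By Lemma 7, the shell has an $\varepsilon_0$-net of size at most $R^{Ck}$. Each of the following bounds fails with probability at most $e^{-u_R}$.

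1. Every net point $M_0$ satisfies $\langle S,M_0^2\rangle\ge a_0R^{3/2}$. Indeed, Lemma 6(2) with $u=e^{-1}R^{-1/2}$ bounds the failure probability by $R^{Ck-\nu/4}$.
2. Every net point satisfies $|\langle W,M_0\rangle|\le C\sqrt\gamma\,R\log R$, by Lemma 6(1).
3. Every $M$ in the shell and its nearest net point $M_0$ satisfy $|\langle W,M+M^2-M_0-M_0^2\rangle|\le C\sqrt\gamma\log R$. This follows from Lemmas 6(3) and 7, because $M\mapsto M+M^2$ is $R$-Lipschitz on the shell.

We also have $\big|\|M\|_F^2-\|M_0\|_F^2\big|\le a_0$. By (1), when $\gamma$ is below a universal constant,
$$
D(\Sigma)\ge a_0R^{3/2}-a_0-C\sqrt\gamma\,R\log R\ge\tfrac12a_0R^{3/2}\ge\tfrac12a_0\|M\|_F^{3/2}.
$$
The total failure probability is at most $3\sum_{j\ge1}e^{-(t+2)j}\le e^{-t}/2$. ∎

### B.5 Proof of Lemma 10

Let $H$ be a standard Gaussian vector in $\mathbb S^p$. For a unit vector $v$, both $v^\top(PH)v$ and $v^\top(QH)v$ have variance at most $1$. A net of the sphere therefore gives $\mathbb E\|PH\|_{\rm op}+\mathbb E\|QH\|_{\rm op}\le C\sqrt p$.

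The set $\mathcal C_r$ lies in the image of a quadratic map of $rp$ variables. By Lemma 14, it has $\varepsilon$-nets of size at most $(C/\varepsilon)^{2rp}$. Dudley's entropy bound gives $\mathbb E\sup_{A\in\mathcal C_r}|\langle H,A\rangle|\le C\sqrt{rp}$.

The norm $\|H\|_\diamond$ is thus a maximum of $p+2$ functions, each $1$-Lipschitz with mean at most $C\sqrt p$. Gaussian concentration yields
$$
\big\|\|H\|_\diamond\big\|_{L^q}\le C\sqrt{p+q},\qquad\big\|\|PH\|_F\big\|_{L^q}\le C\sqrt{k+q}. \tag{8}
$$

The map $X\mapsto f(W)$ has derivative of norm at most $\sigma(X)=2\|X\|_{\rm op}\|f'(W)\|/n$. Apply this derivative to an independent copy $X'$. Given $X$, the result is a centered Gaussian vector with covariance at most $\sigma(X)^2\,\mathrm{Id}$. Adding an independent Gaussian vector turns it into $\sigma(X)H$ in law. Jensen's inequality and Pisier's inequality (Appendix C) therefore give, for any seminorm $|\cdot|$,
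$$
\big\||f^\circ|\big\|_{L^q}\le\frac\pi2\,\|\sigma(X)\|_{L^q}\,\big\||H|\big\|_{L^q}.
$$
Conclude by (8), the Cauchy–Schwarz inequality and $\big\|\|X\|_{\rm op}\big\|_{L^{2q}}\le C(\sqrt n+\sqrt q)$. ∎

### B.6 Proof of Lemma 11

Put $\delta=\sqrt{(p+t)/n}$ and $\kappa=\sqrt{(k+t)/n}$. The hypotheses make $\kappa\delta^3$ as small as we wish. Since $\delta\le\kappa$, they also make $\delta$ small.

Write $\xi\lesssim v$ if $\|\xi\|_{L^{jt}}\le C_jv$ for every integer $j\ge1$, with $C_j$ depending only on $j$. By Hölder's inequality, such bounds can be multiplied.

Define $\beta(Y,Z)=(PY)(QZ)+(QZ)(PY)$. Equation (2) is equivalent to
$$
\Psi(Z):=Z+\beta(Z,Z)+(PZ)(QZ)(PZ)=W .
$$
We will use the bound
$$
\|\beta(Y,Z)\|_F\le2\min\big\{\|PY\|_F\|Z\|_\diamond,\ \|Y\|_\diamond\|Z\|_F\big\}. \tag{9}
$$
The first three terms of the formal solution are
$$
Z_1=W,\qquad Z_2=-\beta(W,W),\qquad Z_3=-\beta(W,Z_2)-\beta(Z_2,W)-(PW)(QW)(PW).
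$$

*Step 1: fluctuations.* Lemma 10 gives $\|W\|_\diamond\lesssim\delta$ and $\|PW\|_F\lesssim\kappa$.

The covariance of $W$ is $(2/n)\,\mathrm{Id}$. So $PW$ and $QW$ are uncorrelated, and $\mathbb EZ_2=0$. By (9), the derivative of $Z_2$ in $W$ has norm at most $4\|W\|_\diamond$. Lemma 10 then gives $\|Z_2\|_\diamond\lesssim\delta^2$, and (9) gives $\|Z_2\|_F\lesssim\kappa\delta$.

Similarly, the derivative of $Z_3$ has norm at most $C(\|Z_2\|_\diamond+\|W\|_\diamond^2)$. Hence $\|Z_3-\mathbb EZ_3\|_\diamond\lesssim\delta^3$, and (9) gives $\|Z_3\|_F\lesssim\kappa\delta^2$.

*Step 2: the mean of $Z_3$.* We have $Z_3=\tau(W,W,W)$ for the trilinear map
$$
\tau(A_1,A_2,A_3)=\beta(A_3,\beta(A_1,A_2))+\beta(\beta(A_1,A_2),A_3)-(PA_1)(QA_2)(PA_3).
$$
By (9), $\|\tau(A_1,A_2,A_3)\|_F\le9\|PA_1\|_F\|A_2\|_\diamond\|A_3\|_\diamond$.

Let $W'$ be an independent copy of $W$, and put $W''=WW'+W'W$. For symmetric $A_1,A_2,A_3$,
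$$
\mathbb E\langle W,A_1\rangle\langle W,A_2\rangle\langle W,A_3\rangle=\frac8{n^2}\operatorname{tr}(A_1A_2A_3)=\mathbb E\langle W,A_1\rangle\langle W',A_2\rangle\langle W'',A_3\rangle .
$$
The first equality is the third cumulant formula for Gaussian quadratic forms. The second follows from $\mathbb E[\langle W,A\rangle W]=2A/n$. Hence $\mathbb EZ_3=\mathbb E\tau(W,W',W'')$.

Given $W'$, the matrix $W''$ is a centered linear function of $W$ with derivative of norm at most $2\|W'\|_{\rm op}$. Lemma 10 gives $\|W''\|_\diamond\lesssim\delta^2$. We conclude that $\|\mathbb EZ_3\|_F\le C\kappa\delta^3$.

*Step 3: an exact solution.* Let $Y_1=Z_1$, $Y_2=Z_2$, $Y_3=Z_3-\mathbb EZ_3$ and $\tilde Z=Y_1+Y_2+Y_3$. We have shown that
$$
\|Y_i\|_\diamond\lesssim\delta^i,\qquad\|PY_i\|_F\lesssim\kappa\delta^{i-1}.
$$
The residual $\Psi(\tilde Z)-W$ is the sum of $-\mathbb EZ_3$, the terms $\beta(Y_i,Y_j)$ with $i+j\ge4$, and the terms $(PY_i)(QY_j)(PY_l)$ with $i+j+l\ge4$. Its Frobenius norm $\rho$ therefore satisfies $\rho\lesssim\kappa\delta^3$. By Markov's inequality, with probability at least $1-e^{-t}$,
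$$
\|\tilde Z\|_\diamond+2\rho\le C(\delta+\kappa\delta^3)=\zeta\le1/10 .
$$
On the convex set $\{\|Z\|_\diamond\le1/10\}$, the map $Z\mapsto Z-\Psi(Z)+W$ has Frobenius Lipschitz constant at most $0.4+0.03<1/2$. This set contains the Frobenius ball of radius $2\rho$ about $\tilde Z$, and the map sends that ball into itself. Its fixed point in the ball solves $\Psi(Z)=W$ and satisfies $\|Z\|_\diamond\le\zeta$. ∎

### B.7 Proof of Lemma 12

For large $C_0$, the spectral claim fails with probability at most $2e^{-n/C}$, by the singular value bound in Appendix C.

Let $\mathbf X$ be the $n\times d$ data matrix of the block $x$, and let $\Pi$ project onto its column space. Let $\mathbf y_1,\dots,\mathbf y_m\in\mathbb R^n$ be the data columns of the block $y$. They are independent standard Gaussian vectors, independent of $\mathbf X$. We have
$$
\hat\alpha=\frac1m\sum_j\mathbf y_j^\top N\mathbf y_j,\qquad N=\frac{I-\Pi}n+\mathbf X(\mathbf X^\top\mathbf X)^{-2}\mathbf X^\top .
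$$
Thus $\operatorname{tr}N=1-d/n+\operatorname{tr}(\mathbf X^\top\mathbf X)^{-1}$. Each diagonal entry of $(\mathbf X^\top\mathbf X)^{-1}$ has the law of $1/\chi^2_{n-d+1}$, with mean $1/(n-d-1)$ and variance at most $C/n^3$. Hence
$$
\mathbb E\operatorname{tr}N=1+b,\qquad\operatorname{Var}(\operatorname{tr}N)\le Cd^2/n^3 .
$$
When $S_{xx}\succeq\frac34I$, we also have $\operatorname{Var}(\hat\alpha\mid\mathbf X)=2\|N\|_F^2/m\le4/(nm)$.

Apply Chebyshev's inequality to $\operatorname{tr}N$, and conditionally to $\hat\alpha$. Apart from the spectral failure event, the probability that $|\hat\alpha-1-b|>b/2$ is at most $Cn/d^2+C/(nmb^2)$. By (5), $d\ge n^{4/5}$ and $mb^2\ge1$, so this is at most $C/\sqrt n$. ∎

### B.8 Proof of Lemma 13

*First statement.* On the event, $S_{xx}\succeq I/2$, $\|\hat B\|_{\rm op}\le1$ and $0\prec\hat\Omega\preceq2I$. Let $\Delta=B-\hat B$. Let $t_j$ be the eigenvalues of $\hat\Omega^{-1/2}\Omega\hat\Omega^{-1/2}$, and put $v_j=(1-t_j)_+$. Since $\log t_j+1/t_j-1\ge v_j^2/2$,
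$$
F-\hat F\ge\tfrac12\sum_jv_j^2+\tfrac12\|\Delta\Omega^{-1/2}\|_F^2 .
$$
We also have $\operatorname{tr}(A-\hat A)\ge\operatorname{tr}(\Omega-\hat\Omega)+2\langle\hat B,\Delta\rangle$ and $\operatorname{tr}(\Omega-\hat\Omega)\ge-2\sum_jv_j$. For $0<\lambda\le1/2$, Young's inequality gives
$$
2\lambda\langle\hat B,\Delta\rangle\ge-\tfrac12\|\Delta\Omega^{-1/2}\|_F^2-2\lambda^2\operatorname{tr}\Omega .
$$
Combining these bounds,
$$
\begin{aligned}
F-\hat F+\lambda\operatorname{tr}(A-\hat A)&\ge\tfrac12\sum_jv_j^2+(\lambda-2\lambda^2)\operatorname{tr}(\Omega-\hat\Omega)-2\lambda^2\operatorname{tr}\hat\Omega\\
&\ge\sum_j\big(\tfrac12v_j^2-2\lambda v_j\big)-4m\lambda^2\ \ge\ -6m\lambda^2 .
\end{aligned}
$$
If $\operatorname{tr}(A-\hat A)\le-mu$, the choice $\lambda=u/12$ gives $F-\hat F\ge mu^2/24$.

*Second statement.* Suppose a minimizer has $s\in\{1/4,4\}$. Let $S_1$ be the sample covariance of $(x,y)$. The trace term of $F$ equals
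$$
\mathcal T=\Big\|S_1^{1/2}\begin{pmatrix}-B\\I\end{pmatrix}\Omega^{-1/2}\Big\|_F^2\ge\tfrac34\operatorname{tr}\Omega^{-1}.
$$
Since $\log v+3/(8v)>0$ for all $v>0$, we get $F\ge\mathcal T/2$. Comparison with the point $I_p$ gives $F+g\le\frac54(m+1)$. As $g>0$, it follows that $\mathcal T\le5m$.

Put $\alpha=\operatorname{tr}A/m$, so that $|\alpha-1|\le3/m^2$. Replace $(B,\Omega,s)$ by $(B/\sqrt\alpha,\ \Omega/\alpha,\ 1)$, which again satisfies (4). The term $\log\det\Omega$ changes by at most $C/m$. In $\mathcal T$, the only change is that the block $I$ becomes $\sqrt\alpha\,I$. Since $S_1$ has condition number at most $5/3$, this multiplies $\mathcal T$ by at most $1+C/m^2$.

Thus $F$ increases by at most $C/m$. Meanwhile $g$ decreases by at least $0.4$, because $S_{zz}\in[3/4,5/4]$. For large $m$, this contradicts minimality. ∎

## Appendix C. Auxiliary Results

We use the following published results.

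- **Warren (1968).** Any $L\ge d$ real polynomials of degree at most $g$ in $d$ variables realize at most $(4egL/d)^d$ sign vectors in $\{-1,1\}^L$.
- **Pisier (1986).** Let $X,X'$ be independent standard Gaussian vectors, $f$ a polynomial map into a finite-dimensional space, and $\varphi\ge0$ a convex function. Then $\mathbb E\varphi(f(X)-\mathbb Ef(X))\le\mathbb E\varphi\big(\frac\pi2f'(X)X'\big)$.
- **Gaussian singular values.** The singular values of an $n\times d$ standard Gaussian matrix, with $d\le n$, lie within $\sqrt d+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$.

Bernstein's inequality, Dudley's entropy bound and Gaussian concentration are used in their standard forms; see Vershynin (2018).

**Lemma 14 (Rational Images).** *Let $f=N/h$ map $\mathbb R^d$ into a Euclidean space, where $h>0$ and the coordinates of $N$ are polynomials of degree at most $g\ge1$. For $0<\varepsilon\le R$, an $\varepsilon$-separated set of values of $f$ of norm at most $R$ has at most $(CgR/\varepsilon)^{2d}$ points.*

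**Proof.** Let the set have $K$ points. For two of them, $z$ and $z'$, the angle between $(z,R)$ and $(z',R)$ has sine at least $R\|z-z'\|/(2R^2)\ge\varepsilon/(2R)$. For a standard Gaussian vector $(\xi,\xi_0)$, the affine function $\langle\xi,\cdot\rangle+\xi_0R$ therefore has opposite signs at $z$ and $z'$ with probability at least $\varepsilon/(2\pi R)$.

Draw $L=d+\lceil(4\pi R/\varepsilon)\log K\rceil$ such functions independently. With positive probability, they vanish at none of the points and separate every pair. Composing them with $f$ and multiplying by $h$ gives $L$ polynomials of degree at most $g$ that realize $K$ sign vectors.

With $y=K^{1/d}$, Warren's bound gives $y\le4eg\,(2+4\pi(R/\varepsilon)\log y)\le Cg(R/\varepsilon)\sqrt y$. This is the claim. ∎
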